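# Least absolute deviation model selection without an error density: the exact range of consistent penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least absolute deviation (LAD) criterion of Shende and Kashid (2019), whose lack of fit is scaled by the distance between two ordered residuals. The predictors are i.i.d., of fixed dimension and finite variance. The errors are i.i.d., continuous and independent of the predictors. For elliptical predictors with a density and unbounded support, the criterion is consistent under every such error distribution if and only if the penalty per variable satisfies $c_n\to\infty$ and $c_n=o(\sqrt n)$. For normal predictors and a narrower window of residuals, the studentized LAD slope is asymptotically normal uniformly over all continuous error distributions, and the upper limit becomes $O(\sqrt{n\log n})$. No regression invariant scale estimator gives a range of greater order of width. The predictor distribution matters. For a particular mixture of two normal laws the lower limit is $\sqrt{\log n}/\log\log n$, and for independent uniform predictors no penalty works for all error distributions.

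**Keywords:** linear regression, model selection, consistency, least absolute deviation, self-normalization, lower bound

## 1. Introduction

A robust method of choosing predictors should ask little of the error distribution. Consider the linear regression model

$$y_i=\beta_0+x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Throughout, the $x_i\in\mathbb R^d$ are i.i.d. with finite nonsingular covariance matrix $\Sigma$, and $k=d+1\ge2$ is fixed. The errors are i.i.d. with a continuous distribution function $F$ and are independent of the predictors. Every candidate model has an intercept, so we take $Ex=0$ and $F(0)=1/2$.

For $\alpha\subseteq\{1,\dots,d\}$, let $S_\alpha$ be the least sum of absolute residuals using the predictors in $\alpha$. Let $S_f$ be its value for the full model, and let $p=|\alpha|+1$. Shende and Kashid (2019) estimate $\alpha_0=\{j:\beta_j\ne0\}$ by minimizing

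$$CR_p(\alpha)=\frac{n-k+p}{n}\cdot\frac{2(S_\alpha-S_f)}{\hat\tau}+C_n(p). \tag{1.2}$$

We take $C_n(p)=pc_n$ with $c_n>0$. This covers their four diverging penalties $P_4$–$P_7$, for which $c_n$ is $\log n$, $\log n+1$, $\sqrt n$ and $\sqrt n+2$. Their consistency theorem assumes an error density with $f(0)>0$, uses $\tau=1/\{2f(0)\}$ in place of $\hat\tau$, and requires $c_n\to\infty$ and $c_n=o(n)$.

In practice $\tau$ is estimated from the ordered residuals $r_{(1)}\le\dots\le r_{(n)}$ of the full model:

$$\hat\tau=\frac{n\,(r_{(k_2)}-r_{(k_1)})}{4\ell_n},\qquad k_1=\frac n2-\ell_n+O(1),\quad k_2=\frac n2+\ell_n+O(1). \tag{1.3}$$

We call $\ell_n$ the window and always assume $\log n\ll\ell_n\ll n$, where $a_n\ll b_n$ means $a_n=o(b_n)$. Following McKean and Schrader (1984), all five estimators in Shende and Kashid (2019) have $\ell_n\asymp\sqrt n$. They equal (1.3) times a factor tending to 1 or 2, which affects none of our statements about penalties. The rule of Hall and Sheather (1988) has $\ell_n\asymp n^{2/3}$.

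Machado (1993), Wu and Zen (1999) and Lee *et al.* (2014) proved consistency of related criteria under conditions which, for LAD, amount to a positive density at the median. Without such a density, the rate and the limit law of the LAD estimator depend on $F$ (Knight, 1998; Rogers, 2001). Known remedies change the procedure. They include unscaled penalties of order greater than $\sqrt n$ (Sin and White, 1996), the $m$ out of $n$ bootstrap (Lai and Lee, 2008) and sample splitting (Takatsu and Kuchibhotla, 2025).

The closest work to ours is that of Knight (1998) and of Paul and Kuchibhotla (2024). The latter show, for a univariate sample with power-law behavior at the median, that a spacing like (1.3) has the same order as the error of the sample median. Both papers assume that a rescaling of $F$ converges. We know of no result on the studentized LAD regression statistics that dispenses with all local assumptions on $F$.

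Call a penalty *universal* if (1.2) is consistent for every continuous $F$ and every $\beta$ for which $\alpha_0$ is identifiable (Condition 1 below). We determine the universal penalties in the following cases.

| Predictors | Window | $c_n$ is universal if and only if | Theorem |
|---|---|---|---|
| Elliptical density, unbounded support | $\ell_n\asymp\sqrt n$ | $1\ll c_n\ll\sqrt n$ | 1 |
| Normal | $\log n\ll\ell_n\ll\sqrt{n/\log n}$ | $1\ll c_n=O(\sqrt{n\log n})$ | 2, 3 |
| Normal | $\ell_n\asymp n^{2/3}$ | $n^{1/6}/\sqrt{\log n}\ll c_n\ll n^{2/3}$ | 4 |
| The normal mixture (3.6) | $\ell_n\asymp\sqrt n$ | $\sqrt{\log n}/\log\log n\ll c_n\ll\sqrt n$ | 5 |
| Independent, uniform on $[-1,1]$ or $\{-1,1\}$ | $\ell_n\asymp\sqrt n$ | never | 6 |

Section 2 proves consistency and examines the scale estimator. Section 3 gives the lower bounds. Section 4 treats the selection algorithms, and Section 5 discusses the results.

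## 2. Consistency of the criterion

Put $z=(1,x')'$ and $\theta=(a,b')'$, with coordinates numbered $0,\dots,d$ and unit vectors $e_0,\dots,e_d$. Let $\hat\theta=(\hat a,\hat b')'$ be the estimation error of a measurable, regression equivariant LAD fit of the full model. Neither $\hat\theta$ nor $\hat\tau$ depends on $\beta$. Write $L=\sqrt{\log n}$, $u_n=\ell_n/\sqrt n$, $s_-=r_{(k_1)}$ and $s_+=r_{(k_2)}$. The scale estimate and the largest scaled lack of fit of a correct model are

$$\hat\tau=\frac{\sqrt n\,(s_+-s_-)}{4u_n},\qquad D_n=\frac{2(S_{\alpha_0}-S_f)}{\hat\tau}.$$

As in Knight (1998), we work with $\psi(t)=\sqrt n\{2F(t)-1\}$. Define

$$\Psi(\theta)=E\{z\psi(z'\theta)\},\qquad H(\theta,s)=E\{\psi(z'\theta+s)-\psi(z'\theta)\},\qquad W_n=n^{-1/2}\sum_i z_i\operatorname{sign}\varepsilon_i .$$

The law of $W_n$ does not depend on $F$ and tends to $N(0,Ezz')$. Given $\theta$, write $b=\rho v$ with $\rho\ge0$ and $\|v\|=1$, and set

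$$X=v'x,\qquad g(t)=\psi(a+\rho t).$$

Expectations evaluated at $\hat\theta$ are over an independent copy of $x$. The letters $c,C$ denote positive constants that may change between occurrences.

**Proposition 1.** *Let $F=F_n$ be any sequence of continuous error distributions. Then*

*(a) $E\{(1+|X|)|g(X)|\}\le C\|\Psi(\theta)\|$ for all $\theta$, where $C$ depends only on the law of $x$;*

*(b) $\Psi(\hat\theta)=W_n+o_p(1)$;*

*(c) $s_-<0<s_+$ almost surely for large $n$, and $H(\hat\theta,s_\pm)=\pm2u_n\{1+o_p(1)\}$;*

*(d) $D_n=O_p(1)\,u_n\|\hat b\|/(s_+-s_-)$.*

**Proof:** (a) Let $Y=g(X)-g(0)$. Since $EX=0$ and $g$ is nondecreasing, $E|XY|=E\{Xg(X)\}\le\|\Psi(\theta)\|$. Chebyshev's association inequality, applied to the positive parts and to the negative parts, gives $E|XY|\ge\frac12E|X|\,E|Y|$. Also $\inf_vE|v'x|>0$ and $|g(0)|\le|Eg(X)|+E|Y|$. These bounds prove (a).

(b) Almost surely, no $k+1$ of the equations $\varepsilon_i=z_i'\theta$ have a common solution. Hence at most $k$ residuals share any one value. The optimality condition for LAD now gives

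$$\Big\|\sum_iz_i\operatorname{sign}r_i\Big\|\le k\max_i\|z_i\|=o_p(\sqrt n).$$

Let $\mathbb G_n(\theta)=n^{-1/2}\sum_iz_i\operatorname{sign}(\varepsilon_i-z_i'\theta)+\Psi(\theta)$. This is a centered empirical process, with $\mathbb G_n(0)=W_n$ and $\Psi(\hat\theta)=\mathbb G_n(\hat\theta)+o_p(1)$.

Its index class has a finite uniform entropy integral, and its envelope $\|z\|$ is square integrable with a law free of $F$. Such a process is bounded in probability and asymptotically $L^2$-equicontinuous, uniformly in $F$ (van der Vaart and Wellner, 1996, Theorems 2.8.2 and 2.8.3). Thus $\Psi(\hat\theta)=O_p(1)$.

For an independent observation, the signs of $\varepsilon-z'\hat\theta$ and $\varepsilon$ differ with probability $E|\psi(z'\hat\theta)|/(2\sqrt n)$. By (a) this is $o_p(1)$. Equicontinuity gives $\mathbb G_n(\hat\theta)=\mathbb G_n(0)+o_p(1)$.

(c) Zero is a median of the residuals, and ties have size at most $k$. So $s_-<0<s_+$, and each of $(0,s_+]$ and $[s_-,0)$ contains $\ell_n+O(1)$ residuals.

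For a Vapnik–Chervonenkis class, with probability at least $1-1/n$ under any law $P$, every set $B$ in the class satisfies

$$|P_nB-PB|\le C\{(PB\log n/n)^{1/2}+\log n/n\}$$

(Boucheron *et al.*, 2005, Theorem 5.1). Apply this to the slabs $\{0<\varepsilon-z'\theta\le s\}$, which have probability $H(\theta,s)/(2\sqrt n)$, and to their analogues for $s<0$. As $\ell_n\gg\log n$, (c) follows.

(d) Let $\tilde\varepsilon$ be the sample median of the errors and $\eta_i=\operatorname{sign}(\varepsilon_i-\tilde\varepsilon)$, so that $\sum\eta_i=0$. Then

$$S_f\ge\sum_i\eta_i(\varepsilon_i-z_i'\hat\theta)=\sum_i|\varepsilon_i-\tilde\varepsilon|-\hat b'\sum_i\eta_ix_i\ge S_{\alpha_0}-\hat b'\sum_i\eta_ix_i .$$

Finally, $E\|\sum\eta_ix_i\|^2\le n\operatorname{tr}\Sigma$. □

For fixed $F$, let $M(\theta)=E(|\varepsilon-z'\theta|-|\varepsilon|)$. This function is convex, differentiable and nonnegative, and it vanishes exactly when $z'\theta$ is almost surely a median of $F$. It is coercive because $M(\theta)\ge E|z'\theta|-2E\min(|\varepsilon|,|z'\theta|)$. By convexity, its sample version converges to it uniformly on compact sets. Hence $\hat\theta$ approaches the compact set $\{M=0\}$, and

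$$(S_\alpha-S_f)/n\to\min\{M(\theta):b_j=-\beta_j\text{ for all }j\notin\alpha\}\quad\text{in probability}. \tag{2.1}$$

The first condition of Shende and Kashid (2019) therefore takes the following form.

**Condition 1.** *For every $j\in\alpha_0$, $m_j=\min\{M(\theta):b_j=-\beta_j\}>0$.*

It holds automatically if $F$ has a unique median, or if $v'x$ is unbounded for every unit vector $v$.

**Proposition 2.** *(a) Fix $F$ and $\beta$ satisfying Condition 1. If $D_n=o_p(c_n)$ and $c_n\hat\tau=o_p(n)$, the criterion is consistent. The second requirement holds whenever $c_n=o(\ell_n)$.*

*(b) A universal penalty satisfies $c_n\to\infty$. If $\liminf u_n>0$, it also satisfies $c_n=o(\ell_n)$.*

**Proof:** (a) By (2.1) and the assumptions, in probability,

$$CR_p(\alpha)/c_n\to|\alpha|+1\ \text{ if }\alpha\supseteq\alpha_0,\qquad CR_p(\alpha)/c_n\to\infty\ \text{ otherwise}. \tag{2.2}$$

This gives consistency. Since $\hat\theta=O_p(1)$, the quartiles of the residuals are $O_p(1)$, and so $\hat\tau=O_p(n/\ell_n)$.

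(b) Comparing the empty and the full model shows that, for $n\ge2d$,

$$\beta=0\ \text{ and }\ D_n>2dc_n\quad\Longrightarrow\quad\alpha_0\text{ is not selected}. \tag{2.3}$$

For normal errors and $\beta=0$, $2(S_\emptyset-S_f)/\tau$ has a $\chi^2_d$ limit (Koenker and Bassett, 1982), and $\hat\tau\to\tau$ in probability by Proposition 1(c). Thus $c_n\to\infty$ is necessary.

Now let $F$ be uniform on $[-2,-1]\cup[1,2]$, and put $t=\min(1,\liminf u_n)$ and $h_0=te_0$. By dominated convergence, $\Psi(e_0+h/\sqrt n)\to\Gamma(h)=E\{z(z'h)^+\}$, locally uniformly in $h$. On the sphere $\|h-h_0\|=1$,

$$(h-h_0)'\{\Gamma(h)-h_0\}=E[(z'h-t)\{(z'h)^+-t\}]\ge c_0>0 .$$

Since $\Psi$ is the gradient of a convex function, $\|\Psi(e_0+h/\sqrt n)-h_0\|\ge c_0-o(1)$ uniformly over $\|h-h_0\|\ge1$.

The event $\|W_n-h_0\|\le\min(c_0,t)/2$ has positive limiting probability. On it, Proposition 1(b) gives $\hat\theta=e_0+O_p(n^{-1/2})$, so $r_i=\varepsilon_i-1+o_p(1)$ uniformly in $i$. The number of negative errors is at least $n/2-3t\sqrt n/4\ge k_1$. Therefore $s_-\le-1$ and $\hat\tau\ge n/(4\ell_n)$ with probability bounded away from zero.

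Suppose that $c_n\ge\delta\ell_n$ along a subsequence. Each $m_j$ is a continuous function of $\beta_j$ which vanishes at zero and is unbounded. So we can choose $\beta$ with all $m_j>0$ and $m_1<\delta/10$. For $\alpha=\{2,\dots,d\}$ we then have $2(S_\alpha-S_f)<\delta n/4\le c_n\hat\tau$ with probability bounded away from zero. In that case $\alpha$ beats the full model, which is the true one. □

**Condition 2.** *The vector $\Sigma^{-1/2}x$ has a spherically symmetric density with unbounded support.*

The next result is the main step. The residual window can be much shorter than $\|\hat b\|$, but we show that this confines the intercept score $W_{n0}$ to an interval of vanishing length.

**Proposition 3.** *Assume Condition 2 and $\liminf u_n>0$. For every sequence $F_n$ of continuous error distributions, $\|\hat b\|/(s_+-s_-)=O_p(1)$.*

**Proof:** A linear change of predictors leaves the residuals unchanged, so take $\Sigma=I$. The law of $X$ is then free of $v$. It is symmetric, continuous and unbounded.

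Suppose the assertion fails. Along a subsequence there are $\delta>0$ and $w_n\downarrow0$ with $\Pr(s_+-s_-\le w_n\|\hat b\|)\ge2\delta$. Let $u=\min(1,\liminf u_n)$. Call a pair $(a,\rho)$ with $\rho>0$ *pinched* if

$$E\{(1+|X|)|g(X)|\}\le B,\qquad E\{g(X+w_n)-g(X)\}\ge u,\qquad E\{g(X)-g(X-w_n)\}\ge u. \tag{2.4}$$

By Proposition 1, for a large constant $B$ and large $n$, the pair $(\hat a,\|\hat b\|)$ is pinched with probability at least $\delta$.

Let $J_n$ be the nonrandom set of values $Eg(X)$ of pinched pairs. We show that its diameter tends to zero. This is a contradiction, because at $\hat\theta$ we have $Eg(X)=W_{n0}+o_p(1)$, which is asymptotically standard normal.

If the diameter does not tend to zero, then along a further subsequence there are pinched pairs $(a,\rho)$ and $(a^*,\rho^*)$ whose functions $g,g^*$ have $|Eg(X)-Eg^*(X)|$ bounded away from zero. Label them so that $\rho^*\ge\rho$. Then $g^*(t)=g(\mu+\lambda t)$, where $\mu=(a^*-a)/\rho$ and $\lambda=\rho^*/\rho\ge1$.

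Monotonicity and (2.4) give $|g(t)|\le B/\Pr(X>|t|)<\infty$. By Helly's theorem we may assume that $g$ converges to a finite monotone function at every continuity point of the limit. Since $X$ has no atoms, bounded convergence gives

$$E\{|g(\mu_n+\lambda_nX)-g(X)|;\,|X|\le T\}\to0\quad\text{for fixed }T,\text{ whenever }\mu_n\to0,\ \lambda_n\to1. \tag{2.5}$$

By (2.4), we also have

$$E\{|g(X)|;|X|>T\}\le B/T,\qquad E\{|g^*(X)|;|X|>T\}\le B/T. \tag{2.6}$$

Split the second expectation in (2.4) at $\pm T$. On $X<-T$ we have $g(X+w_n)\le g(0)\le2B$. Hence, for a large fixed $T$ and all large $n$,

$$E\{g(X+w_n);X>T\}\ge u-\frac BT-2B\Pr(X<-T)-o(1)>\frac BT\ge E\{g^*(X);X>T\}.$$

So $g(t+w_n)>g(\mu+\lambda t)$ for some $t>T$, which forces $\mu+(\lambda-1)T<w_n$. In the same way, the third inequality in (2.4) gives $-\mu+(\lambda-1)T<w_n$.

Since $\lambda\ge1$, it follows that $\mu\to0$ and $\lambda\to1$. Now (2.5) and (2.6) give $\limsup|Eg(X)-Eg^*(X)|\le2B/T$ for every $T$. This contradicts the choice of the pairs. □

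**Theorem 1.** (Consistency property) *Assume Condition 2 and $\ell_n\asymp\sqrt n$. Then $D_n=O_p(1)$ uniformly over all continuous $F$. A penalty is universal if and only if $c_n\to\infty$ and $c_n=o(\sqrt n)$.*

**Proof:** Propositions 1(d) and 3 give the first assertion, and Proposition 2 then gives the second. □

Thus $P_4$ and $P_5$ are universal, while $P_6$ and $P_7$ are not. The latter two can fail only when the median is not unique, since otherwise $s_+-s_-\to0$ in probability and Proposition 2(a) applies.

### 2.1. Choice of τ

With normal predictors, a narrower window gives an exact limit law, even when no nonrandom normalization of $\hat b$ is known. The use of rotation invariance here is familiar from high-dimensional robust regression (El Karoui *et al.*, 2013).

**Theorem 2.** *Let $x$ be normal, and let $\hat\tau$ be (1.3) with $\log n\ll\ell_n\ll\sqrt{n/\log n}$. For every sequence $F_n$ of continuous error distributions,*

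$$\sqrt n\,\Sigma^{1/2}(\hat\beta-\beta)/\hat\tau\ \to\ N(0,I_d)\quad\text{in distribution}.$$

*Every penalty with $c_n\to\infty$ and $c_n=O(\sqrt{n\log n})$ is universal.*

**Proof:** Take $\Sigma=I$. The slope part of $\Psi(\theta)$ is $hv$, where $h=E\{Xg(X)\}\ge0$. By Proposition 1(b), $\hat h\hat v\to N(0,I_d)$. In particular, $\hat h$ is bounded away from zero and infinity in probability, and $\Pr(\hat\rho>0)\to1$.

A shift of the normal density gives $H(\theta,\rho w)=E\{g(X)(e^{wX-w^2/2}-1)\}$. For $|w|\le1/L$ and $|X|\le3L$,

$$|e^{wX-w^2/2}-1-wX|\le CLw^2(1+|X|).$$

The region $|X|>3L$ contributes $O(1/n)$ because $|g|\le\sqrt n$. Proposition 1(a) yields

$$|H(\theta,\rho w)-wh|\le CLw^2\|\Psi(\theta)\|+C/n .$$

Apply this at $\hat\theta$ with $|w|=2(1\pm\delta)u_n/\hat h$, where $\delta>0$ is arbitrarily small. The right side is $o_p(u_n)$ because $u_nL\to0$ and $nu_n\to\infty$. Monotonicity of $H$ and Proposition 1(c) give $s_\pm=\pm\{1+o_p(1)\}2u_n\hat\rho/\hat h$. Therefore

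$$\hat\tau=\{1+o_p(1)\}\sqrt n\,\hat\rho/\hat h,\qquad \sqrt n\,\hat b/\hat\tau=\{1+o_p(1)\}\hat h\hat v .$$

This proves the limit law, and $D_n=O_p(1)$ by Proposition 1(d).

By Proposition 2(a), it remains to prove $\hat\rho=o_p(1/L)$ for fixed $F$. Let $[t_-,t_+]$ be the set of medians, and suppose that $\|\Psi(\theta)\|\le B$ and $\rho L\ge4\delta$. Since $\psi(t_++\delta)\ge c\sqrt n$, Proposition 1(a) gives $\Pr(a+\rho X\ge t_++\delta)=O(n^{-1/2})$. Thus $t_++\delta-a\ge\rho L/2$ for large $n$, and so $t_+-a\ge\rho L/4$. Likewise $a-t_-\ge\rho L/4$.

Hence $g$ vanishes on $[-L/4,L/4]$, and $|Eg(X)|\le CB/L$. At $\hat\theta$ this has probability tending to zero, because $Eg(X)$ is asymptotically standard normal. As $B$ and $\delta$ are arbitrary, the proof is complete. □

## 3. Performance of $CR_p$ in unfavorable cases

In Sections 3.1–3.3, $x$ is a finite mixture of nonsingular normal laws, possibly with one component. Choose $C_0$ so that, for large $n$,

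$$E\{\|z\|;\|x\|>C_0L\}\le n^{-2}. \tag{3.1}$$

When $\liminf u_n>0$, put $\omega_n=\log(u_nL)/L$.

### 3.1. An upper bound and an unfavorable error distribution

**Proposition 4.** *Let $x$ be a finite normal mixture and $\liminf u_n>0$. Then $D_n=O_p(u_n/\omega_n)$ uniformly over all continuous $F$.*

**Proof:** The density $q$ of $X$ satisfies $|(\log q)'(t)|\le C(1+|t|)$, uniformly in $v$. For $0\le w\le L$ and $|t|\le(C_0+1)L$,

$$\Big|\frac{q(t-w)}{q(t)}-1\Big|\le e^{Cw(1+w+|t|)}-1\le\frac{1+|t|}{L}\,e^{C'wL}.$$

The second inequality uses convexity of $y\mapsto e^{Cwy}-1$ on $[0,(C_0+3)L]$ and the bound $1+w+|t|\le(1+|t|)e^{wL}$. By (3.1) and Proposition 1(a),

$$H(\theta,\rho w)\le C\|\Psi(\theta)\|e^{C'wL}/L+o(1),\qquad 0\le w\le L.$$

Since $u_nL\to\infty$ and $\omega_n\le L$, Proposition 1(b) and (c) give $s_+\ge c\,\omega_n\|\hat b\|$ with probability tending to one. Now apply Proposition 1(d). □

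Take integers $n_0=1$ and $n_j\ge4n_{j-1}$, and put $\Delta_j=n_{j-1}^{-1/2}$. Let $F^*$ be the symmetric law under which $|\varepsilon|$ is uniform on $[\Delta_j,2\Delta_j]$ with probability $\Delta_j-\Delta_{j+1}$, for $j\ge1$. It has a unique median and a density bounded by $1/2$.

Each $n_j$ is chosen after $\Delta_j$. We may therefore take it from any prescribed infinite set, and so large that $\Delta_j\ge1/\log n_j$ and $\ell_{n_j}/n_j\le\Delta_j/j$.

Under $F^*$, limits are taken along $n=n_j$, and we write $\Delta=\Delta_j$. Let $\psi_1$ be $\psi$ clipped to $[-1,1]$, and let $\psi_2=\psi-\psi_1$. Both functions are odd and nondecreasing, and

$$\psi_1(t)=\operatorname{sign}t\ \text{ for }|t|\ge2/\sqrt n,\qquad \psi_2=0\ \text{ on }[-\Delta,\Delta],\qquad \psi(2\Delta)=\sqrt n\,\Delta .$$

For a large constant $A$, define

$$\mathcal E_n=\{\|W_n-Ae_1\|\le1/10\},\qquad \Theta_n=\{\theta:\|\Psi(\theta)-Ae_1\|\le1/5\}.$$

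The event $\mathcal E_n$ has positive limiting probability. The phrase "on $\mathcal E_n$" allows an exceptional event of vanishing probability. In this sense $\hat\theta\in\Theta_n$ on $\mathcal E_n$. From now on, $c$ and $C$ do not depend on $A$, although the meaning of "large $n$" may.

**Proposition 5.** *Let $x$ be a finite normal mixture, $F=F^*$ and $\beta=0$, and let $A$ be large.*

*(a) On $\mathcal E_n$, $S_\emptyset-S_f\ge cA\sqrt n\,\Delta/L$.*

*(b) For large $n$, uniformly over $\theta\in\Theta_n$,*

$$\frac{c\Delta}L\le\rho\le\frac{C\Delta}L,\qquad |a|\le C\rho,\qquad \frac cL\le E|\psi_2(z'\theta)|\le\frac{CA}L,\qquad |E\operatorname{sign}(z'\theta)|\le\frac15+o(1).$$

**Proof:** (a) Let $t=\Delta/(C_0L)$. By (3.1), $\max_i|tx_{i1}|\le\Delta$ with probability tending to one. Then $|\varepsilon_i-tx_{i1}|=|\varepsilon_i|-tx_{i1}\operatorname{sign}\varepsilon_i$ whenever $|\varepsilon_i|\ge\Delta$. The remaining case has probability $n^{-1/2}$ and adds at most $2t|x_{i1}|$. Hence

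$$S_f\le\sum|\varepsilon_i|-t\sqrt n\,\{W_{n1}-2E|x_1|-o_p(1)\}.$$

Each of $[-2/\sqrt n,0)$ and $(0,2/\sqrt n]$ contains $\{1/2+o_p(1)\}\sqrt n$ errors. On $\mathcal E_n$, the number of negative errors is within $\sqrt n/20$ of $n/2$, so $|\tilde\varepsilon|\le2/\sqrt n$. Thus $S_\emptyset\ge\sum|\varepsilon_i|-\sqrt n|W_{n0}\tilde\varepsilon|\ge\sum|\varepsilon_i|-1$, which proves (a).

(b) Take any sequence $\theta\in\Theta_n$. Proposition 1(a) gives $E\{(1+|X|)|g(X)|\}\le CA$, so

$$\min_\pm\Pr(\pm\rho X\ge2\Delta)\le\Pr(|z'\theta|\ge2\Delta)\le CA\log n/\sqrt n .$$

Lower bounds for normal tails give $\rho\le C\Delta/L$.

Since $|\psi_1|\le1$, we have $E\{\|z\||\psi_2(z'\theta)|\}\ge1$ for large $A$. By (3.1), this implies both $E|\psi_2(z'\theta)|\ge c/L$ and

$$|a|+C_0L\rho\ge\Delta. \tag{3.2}$$

Also $\rho>0$, since the slope part of $\Psi(\theta)$ is nonzero. The density of $z'\theta$ at $t$ is at most $C/(\rho+|t-a|)$. So (3.2) gives $\Pr(|z'\theta|\le2/\sqrt n)\to0$, and hence $E\psi_1(z'\theta)=E\operatorname{sign}(z'\theta)+o(1)$.

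If $a/\rho\to\infty$ along a subsequence, then

$$Eg(X)\ge E\psi_1(z'\theta)-E\{|g(X)|;X<-a/\rho\}\to1,$$

contrary to $|Eg(X)|\le1/5$. The case $a/\rho\to-\infty$ is the same. Thus $a/\rho$ is bounded and $a=o(\Delta)$, and (3.2) gives $\rho\ge c\Delta/L$.

Now $\psi_2(z'\theta)\ne0$ requires $|X|\ge cL$, so $E|\psi_2(z'\theta)|\le CA/L$. The bound on $E\operatorname{sign}(z'\theta)$ follows. By Chebyshev's inequality, that bound gives $|a|\le C\rho$ with $C$ free of $A$. □

We also need a way to bound the window from above. Let $\theta\in\Theta_n$. In mixture component $i$, which has weight $\pi_i$, we have $z'\theta\sim N(\nu_i,\sigma_i^2)$ with $|\nu_i|\le C\rho$ and $\sigma_i\asymp\rho$. For standard normal $G$, put $U_i(\nu)=E\psi_2^+(\nu+\sigma_iG)$. This is nondecreasing in $\nu$, and $U_i(\pm\nu_i)\le CA/L$.

Since $\psi_2^+$ vanishes below $\Delta$, comparing normal densities gives

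$$U_i(\nu+s)\ge U_i(\nu)e^{s\Delta/(2\sigma_i^2)}\ge U_i(\nu)e^{cLs/\rho}\qquad(s\ge0,\ \nu+s\le\Delta/2). \tag{3.3}$$

Since $\psi$ is odd and $\psi-\psi_2^+$ is nondecreasing,

$$\pm H(\theta,\pm s)\ge\pi_i\{U_i(\pm\nu_i+s)-U_i(\pm\nu_i)\}\qquad(s\ge0). \tag{3.4}$$

Finally, for any design, Proposition 1(c) shows that with probability tending to one,

$$H(\hat\theta,s)\ge3u_n\ \text{ and }\ -H(\hat\theta,-s)\ge3u_n\quad\Longrightarrow\quad s_+-s_-\le2s. \tag{3.5}$$

### 3.2. Normal predictors

The first lower bound applies to all regression invariant scale estimators, that is, to all statistics that are unchanged when $z_i'\gamma$ is added to each $y_i$.

**Theorem 3.** *Let $x$ be normal, and replace $\hat\tau$ in (1.2) by any positive regression invariant statistic $\tilde\tau$. If $c_n$ and $c_n'$ are both universal, then*

$$c_n'/c_n=O(\sqrt{n\log n}).$$

*Consequently, the conditions on the penalty in Theorem 2 are also necessary.*

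**Proof:** Suppose the bound fails. Construct $F^*$ so that $c_n'/c_n\ge j\sqrt nL/\Delta_j$ at $n=n_j$. Consistency of $c_n$ at $\beta=0$, together with (2.3) and Proposition 5(a), gives $c_n\tilde\tau\ge c\sqrt n\Delta/L$ on $\mathcal E_n$. Hence $c_n'\tilde\tau\ge cjn$ on $\mathcal E_n$.

Now take any $\beta\ne0$. Condition 1 holds, $\tilde\tau$ is unchanged, and $S_\emptyset-S_f=O_p(n)$. So the penalty $c_n'$ selects the empty model on $\mathcal E_n$, a contradiction.

In the setting of Theorem 2, divergence is necessary by Proposition 2(b). If $c_n'/\sqrt{n\log n}$ is unbounded, apply the first part with a penalty $c_n$ that diverges slowly enough. □

**Theorem 4.** *Let $x$ be normal and $\liminf u_n>0$. With the estimator (1.3), a penalty is universal if and only if*

$$u_n/(1+\omega_n)\ll c_n\ll\ell_n .$$

**Proof:** Propositions 1(d), 3 and 4 give $D_n=O_p\{u_n/(1+\omega_n)\}$. By Proposition 2, it remains to prove that the lower limit is necessary. Suppose $c_n(1+\omega_n)/u_n$ is bounded along a subsequence, and construct $F^*$ along it. Let $\beta=0$.

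There is one component, with $\nu=a$. For $\theta\in\Theta_n$, Proposition 5(b) gives $U(|a|)\ge c/L$. Put $s=2|a|+C_1\rho\omega_n$, with $C_1$ large. If $s\le\Delta/4$, then (3.3) gives

$$U(\pm a+s)\ge U(|a|+C_1\rho\omega_n)\ge(c/L)(u_nL)^2\ge4u_n,$$

so $\pm H(\theta,\pm s)\ge3u_n$ by (3.4). If $s>\Delta/4$, restrict the expectation defining $H$ to $\pm X\ge0$. This gives

$$\pm H(\theta,\pm12s)\ge\pm H(\theta,\pm3\Delta)\ge\tfrac12\sqrt n\Delta-CA\ge\tfrac12ju_n-CA\ge3u_n .$$

In either case, (3.5) yields $s_+-s_-\le C(1+\omega_n)\Delta/L$ on $\mathcal E_n$. By Proposition 5(a), $D_n\ge cAu_n/(1+\omega_n)$ on $\mathcal E_n$. Take $A$ large and apply (2.3). □

The lower limit diverges whenever $u_n\to\infty$. So $\sqrt n$ is the largest order of window that permits arbitrarily slow penalties. With the window $\ell_n\asymp n^{2/3}$, the penalty $\log n$ is not universal.

### 3.3. Normal mixtures

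Consider the bivariate design

$$x\sim\tfrac12N(\mu,\Sigma_1)+\tfrac12N(-\mu,\Sigma_2),\qquad\mu=\begin{pmatrix}1\\0\end{pmatrix},\quad\Sigma_1=\begin{pmatrix}1&\frac12\\\frac12&1\end{pmatrix},\quad\Sigma_2=\begin{pmatrix}1&-\frac12\\-\frac12&1\end{pmatrix}. \tag{3.6}$$

**Theorem 5.** *Let $\ell_n\asymp\sqrt n$. For every finite mixture of nonsingular normal laws, a penalty is universal if*

$$\sqrt{\log n}/\log\log n\ll c_n\ll\sqrt n .$$

*For the design (3.6), these conditions are also necessary.*

**Proof:** Here $u_n/\omega_n\asymp\sqrt{\log n}/\log\log n$. By Propositions 2 and 4, only the necessity of the lower limit remains. Suppose $c_n\omega_n$ is bounded along a subsequence, construct $F^*$ along it, and let $\beta=0$. We claim that, for large $A$ and large $n$,

$$U_1(\nu_1)\ge c/L\quad\text{and}\quad U_2(-\nu_2)\ge c/L\qquad\text{for all }\theta\in\Theta_n. \tag{3.7}$$

It suffices to consider sequences with $v\to\bar v$ and $a/\rho\to\kappa$. Put

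$$\lambda_i=\frac{\rho}{2\sigma_i}E\{G\psi_2(\nu_i+\sigma_iG)\}\ge0 .$$

Regress $x$ on $z'\theta$ within each component. Since $|\psi_1|\le1$ and $E|\psi_2(z'\theta)|\to0$, the definition of $\Theta_n$ gives

$$\|\lambda_1\Sigma_1v+\lambda_2\Sigma_2v-(A,0)'\|\le C. \tag{3.8}$$

Truncating $G$ at $\pm3L$ gives

$$\lambda_i\le CL\{U_i(\nu_i)+U_i(-\nu_i)\}+o(1). \tag{3.9}$$

In particular, the $\lambda_i$ are bounded.

We have $\sigma_1^2=\rho^2(1+v_1v_2)$ and $\sigma_2^2=\rho^2(1-v_1v_2)$. Suppose that $\bar v_1\bar v_2>0$. Since $\Delta\ge cL\rho$, there is $c'>0$ such that on $[\Delta,\infty)$ the densities of $N(\pm\nu_2,\sigma_2^2)$ are at most $e^{-c'L^2}$ times that of $N(\nu_1,\sigma_1^2)$. Then $\lambda_2\to0$ by (3.9). By (3.8), $\lambda_1v$ lies within $C$ of $\Sigma_1^{-1}(A,0)'=(4A/3,-2A/3)'$. For large $A$ this makes $v_1v_2<0$, a contradiction. The case $\bar v_1\bar v_2<0$ is excluded in the same way.

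Thus $\bar v$ lies on a coordinate axis. As $\lambda_i\ge0$, only $\bar v=(1,0)'$ is compatible with (3.8). Then $(\lambda_1+\lambda_2,(\lambda_1-\lambda_2)/2)$ lies within $C$ of $(A,0)$, and both $\lambda_i$ exceed 1.

By Proposition 5(b) and the symmetry of $x_1$,

$$\Pr(|x_1|\le|\kappa|)\le1/5<\Pr(|x_1|\le1).$$

Hence $|\kappa|<1$, and $\nu_1>0>\nu_2$ for large $n$. Now (3.9) and the monotonicity of $U_i$ prove (3.7).

Take $s=C_1\rho\omega_n$ with $C_1$ large. Apply (3.3) and (3.4) to component 1 for $H(\theta,s)$, and to component 2 for $-H(\theta,-s)$. By (3.7), both quantities exceed $3u_n$. On $\mathcal E_n$ we therefore have $s_+-s_-\le C\omega_n\Delta/L$ and $D_n\ge cA/\omega_n$. Take $A$ large and apply (2.3). □

### 3.4. Bounded predictors

**Theorem 6.** *Let $\ell_n\asymp\sqrt n$.*

*(a) If $x$ is bounded, some penalty with $1\ll c_n\ll\sqrt n$ is not universal.*

*(b) If the coordinates of $x$ are independent, each uniform on $[-1,1]$ or on $\{-1,1\}$, no penalty is universal.*

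**Proof:** Let $\beta=0$. Let $F$ be symmetric and supported on $[-2,-1]\cup[1,2]$, with $Q(s)=2F(1+s)-1>0$ for $s>0$. Keep the event $\mathcal E_n$, with $A$ large. For all $\theta$,

$$\sum|\varepsilon_i-z_i'\theta|\ge\sum|\varepsilon_i|-\sqrt n\,W_n'\theta, \tag{3.10}$$

with equality if $|z'\theta|\le1$ almost surely. Apply this at $\tilde\varepsilon e_0$ and at $e_1/\operatorname{ess\,sup}|x_1|$. It gives $S_\emptyset-S_f\ge\sqrt n$ on $\mathcal E_n$.

Let $t=(\operatorname{ess\,sup}|z'\hat\theta|-1)^+$. Since $\hat\theta$ approaches $\{M=0\}$, we have $t\to0$ in probability.

On $\mathcal E_n$, Proposition 1(b) and boundedness of $x$ give $|E\psi(z'\hat\theta)|\le1/5$ and $E|\psi(z'\hat\theta)|\ge cA$. So $E\psi^\pm(z'\hat\theta)\ge3u_n$. Since $\psi(z'\hat\theta+t)\ge0\ge\psi(z'\hat\theta-t)$ almost surely,

$$H(\hat\theta,t)\ge E\psi^-(z'\hat\theta),\qquad -H(\hat\theta,-t)\ge E\psi^+(z'\hat\theta).$$

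By (3.5), $s_+-s_-\le2t$, and hence

$$D_n\ge4u_n/t\quad\text{on }\mathcal E_n. \tag{3.11}$$

(a) Choose positive $\delta_n\to0$ with $\Pr(t>\delta_n)\to0$. By (2.3) and (3.11), the penalty $c_n=\min(\delta_n^{-1/2},\log n)$ is not universal.

(b) By Proposition 2(b), we may assume $1\ll c_n\ll\sqrt n$. Work on $\mathcal E_n$, where $t=\|\hat\theta\|_1-1\in(0,1]$, and put $\zeta=\|\hat\theta\|_1-|\hat b_1|$. Optimality of $\hat\theta$ and (3.10) give $W_n'\hat\theta\ge W_n'e_1$. Hence $W_{n1}(1-|\hat b_1|)\le\zeta/10$, which implies $\zeta\le2t$.

The law of $|z'\theta|$ is unchanged by sign changes of the coordinates of $\theta$. In computing it we may therefore take all coordinates of $\hat\theta$ nonnegative. If $x_1\ge1-t/8$ and all other coordinates of $x$ are at least $7/8$, then

$$z'\hat\theta\ge1+t-t/4-\zeta/8\ge1+t/2 .$$

This event has probability at least $16^{-d}t$. By Proposition 1,

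$$\sqrt n\,t\,Q(t/2)\le16^dE|\psi(z'\hat\theta)|=O_p(1). \tag{3.12}$$

Put $\delta_n=(c_n\sqrt n)^{-1/2}$, so that $\delta_nc_n\to0$ and $\delta_n\sqrt n\to\infty$. By piecewise linear interpolation, choose $Q$ with $Q(\delta_n/2)=(\delta_n\sqrt n)^{-1/2}$ along a subsequence on which both $\delta_n$ and these values strictly decrease. Along it, (3.12) forces $t\le\delta_n$ on $\mathcal E_n$. Then $D_n/c_n\to\infty$ on $\mathcal E_n$ by (3.11), and (2.3) completes the proof. □

## 4. Algorithms for model selection

The kick-off method (Rao and Wu, 1989; Shende and Kashid, 2019) retains a predictor when deleting it from the full model increases $CR_p$. Backward elimination starts from the full model and repeats the best deletion as long as it does not increase $CR_p$. By a stepwise search we mean any search that stops at a model which no single addition or deletion improves.

**Corollary 1.** *Assume the conditions on the predictors, window and penalty in any one of Theorems 1, 2, 4 and 5. For every continuous $F$ and every $\beta$, each of these three algorithms selects $\alpha_0$ with probability tending to one.*

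**Proof:** Condition 1 is automatic for these designs, and (2.2) holds. With probability tending to one, every correct model beats every wrong model, and a smaller correct model beats a larger one. This settles the kick-off method and backward elimination.

Let $\alpha$ be a wrong model, and let $\theta_\alpha$ attain the minimum in (2.1). Since $M(\theta_\alpha)>0=\min M$, convexity shows that a partial derivative of $M$ at $\theta_\alpha$ is nonzero. It must belong to some $j\notin\alpha$. Adding $j$ strictly lowers the limit in (2.1). Since $c_n\hat\tau=o_p(n)$, it also lowers $CR_p$ with probability tending to one. Thus $\alpha_0$ is the only possible stopping point of a stepwise search. □

## 5. Discussion

The estimator (1.3) was designed to estimate $1/\{2f(0)\}$. Under Condition 2 and with a window of order $\sqrt n$, it keeps the lack of fit of correct models bounded in probability even when that quantity is zero, infinite or undefined. The density assumption of Shende and Kashid (2019) can then be dropped, and the exact price is that $c_n=o(n)$ becomes $c_n=o(\sqrt n)$. Theorems 5 and 6 show that neither ellipticity nor unbounded support can simply be omitted. For normal predictors, a narrower window attains the largest order of range available to any regression invariant scale estimator.

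The upper bounds on $D_n$ and the normal limit in Theorem 2 are uniform in $F$, whereas consistency is proved for each fixed $F$ and $\beta$. We have not treated growing $k$, errors with atoms, or errors that depend on the predictors. A characterization of all non-elliptical designs for which the conclusion of Theorem 1 holds remains open.
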